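# Sensitivity Analysis of Aggregated Variational Problems with a Continuum of Commodities, with Application to Heterogeneous Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sensitivity theorem of Patriksson and Rockafellar for traffic equilibria treats finitely many homogeneous commodities with monotone costs. We extend it to a continuum of travellers who have additive private costs and choose among finitely many routes. Link costs are continuously differentiable but need not be monotone. For any distribution of private costs, the aggregated equilibrium is locally unique and Lipschitz continuous under uniformly small changes in those costs if and only if finitely many determinants are positive. We find the exact Lipschitz modulus. If, in addition, the parameters act on the private costs with a bounded derivative and the nearly indifferent travellers satisfy a one-sided density condition, then the equilibrium is semidifferentiable. Its semiderivative is given by a linear assignment problem followed by a finite-dimensional variational inequality. Examples show that neither additional hypothesis can be dropped, and that the semiderivative need not be piecewise linear.

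## Introduction

We study the dependence on $\rho$ and $p$ of the solutions to

$$x\in X\big(f(\rho,x),p\big), \tag{1}$$

where $f\colon\Re^l\times\Re^n\to\Re^n$ is continuously differentiable and $X$ is the aggregated response of a population, defined as follows.

There is a finite set $\mathcal R$ of alternatives, and alternative $r$ places the load $a_r\in\Re^n$ on $n$ resources. The population is a finite nonatomic measure space $(\Omega,\mu)$. Individual $\omega$ chooses from a nonempty set $R(\omega)\subseteq\mathcal R$. At resource prices $y$, alternative $r$ costs this individual

$$a_r^{\mathrm T}y+e_r(\omega)+p_r(\omega).$$

The $e_r(\omega)\in\Re$ are *private costs*, and $p\in L^\infty(\Omega;\Re^{\mathcal R})$ perturbs them. All data are measurable. A *profile* $h$ measurably assigns to each $\omega$ a probability vector on $R(\omega)$, and its *aggregate* is $\int\sum_r h_ra_r\,d\mu$. The set $X(y,p)$ consists of the aggregates of the profiles in which almost everyone uses only cheapest alternatives. A homogeneous class is represented by a subset of $\Omega$ on which the data are constant.

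The aggregates of all profiles form a polytope $C$. When $e=p=0$, problem (1) is the variational inequality $-f(\rho,x)\in N_C(x)$, with $N_C$ the normal cone mapping. For its traffic instance, Patriksson and Rockafellar (2003, Theorem 8) proved that the solution is single-valued, Lipschitz continuous and semidifferentiable in $\rho$. They assumed monotone costs whose Jacobian is positive definite on the critical subspace. They also obtained differentiability under strict complementarity.

Their argument needs the graph of $N_C$ to be a finite union of polyhedra. The graph of $X$ generally loses this property when values of time or perception errors are continuously distributed. Approximation by many classes is no remedy, because the derivatives of the approximations need not converge to the true derivative (§4.3).

We extend all three conclusions to such populations.

- For every population, a determinant condition (A1), weaker than positive definiteness, characterizes local uniqueness and Lipschitz continuity in $(\rho,p)$. The modulus in $p$ has an explicit formula.
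- Semidifferentiability follows from (A1), a bounded derivative of the private costs (A2), and a condition on near ties (A3). The last condition admits atoms, continuous densities on polyhedra with mild decay, and finite mixtures of these.
- Differentiability follows from strict complementarity and two further conditions on ties, both void in the homogeneous model.

Section 1 introduces the parameterization and a decomposition of changes in the aggregate. Section 2 analyzes (1). Section 3 describes the traffic model. Section 4 contains the main theorem, a comparison with earlier work, and examples, and §5 notes the limits of the analysis.

## 1. Parameterization and the Aggregated Response

Let $\mathcal S(\rho,p)$ be the solution set of (1). Fix $x^*\in\mathcal S(\rho^*,0)$ and put

$$y^*=f(\rho^*,x^*),\qquad J=\nabla_xf(\rho^*,x^*),\qquad \alpha=\max_{r,s}|a_r-a_s|,$$

where $|\cdot|$ is the Euclidean norm. Choices depend only on cost differences, so we measure perturbations by the seminorm

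$$\|p\|=\operatorname*{ess\,sup}_\omega\ \max_{r,s\in R(\omega)}|p_r(\omega)-p_s(\omega)|.$$

The *slack* of $r\in R(\omega)$ is

$$\xi_r(\omega)=a_r^{\mathrm T}y^*+e_r(\omega)-\min_{s\in R(\omega)}\big[a_s^{\mathrm T}y^*+e_s(\omega)\big],$$

and $\xi_r(\omega)=\infty$ for $r\notin R(\omega)$. Let $B(\omega)=\{r\mid\xi_r(\omega)=0\}$. A *reference profile* uses only alternatives in $B(\omega)$ and has aggregate $x^*$.

A pair $(r,s)$ is *critical* if $\mu\{\xi_r\le\delta,\ \xi_s\le\delta\}>0$ for every $\delta>0$. In that case $a_s-a_r$ is a *critical direction*. Since $\mathcal R$ is finite, we can fix $\delta_0>0$ such that $\mu\{\xi_r\le\delta_0,\ \xi_s\le\delta_0\}=0$ for every noncritical pair.

A *critical matrix* has one or more columns, which are linearly independent critical directions. Changing the signs of columns, or deleting some but not all of them, leaves a matrix critical. Vector inequalities are componentwise, and $\mathbf 1$ is a vector of ones.

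The first lemma is standard. Its statement on pure profiles is a simple case of purification (Schmeidler 1973).

**Lemma 1 (Potential).** *For each $p$, the function*

$$V(y)=\int\min_r\big[\xi_r+a_r^{\mathrm T}(y-y^*)+p_r\big]\,d\mu$$

*is finite and concave, and its superdifferential at $y$ is $X(y,p)$. Every point of $X(y,p)$ is the aggregate of a profile in which each individual uses a single cheapest alternative.*

**Proof.** The integrand is bounded in $\omega$ and concave in $y$. Partition $\Omega$ into the finitely many sets $E_I$ on which the cheapest alternatives form a fixed set $I$. Then

$$X(y,p)=\sum_I\mu(E_I)\operatorname{conv}\{a_r\mid r\in I\}.$$

Subdividing each $E_I$ gives the pure profiles. By dominated convergence,

$$V'(y;z)=\sum_I\mu(E_I)\min_{r\in I}a_r^{\mathrm T}z=\min_{x\in X(y,p)}x^{\mathrm T}z,$$

which identifies the compact convex set $X(y,p)$ as the superdifferential. □

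In particular, $X(\cdot,p)$ has a closed graph and nonempty convex values in $C$. The next lemma replaces polyhedrality. It uses only the fact that infinitely many individuals switch along finitely many directions.

**Lemma 2 (Switching Decomposition).** *Let $x\in X(y,p)$ and $\tilde x\in X(\tilde y,\tilde p)$ be distinct, and suppose that*

$$\alpha|y-y^*|+\|p\|\le\delta_0,\qquad \alpha|\tilde y-y^*|+\|\tilde p\|\le\delta_0. \tag{2}$$

*Then there are a critical matrix $G$ and a vector $\lambda>0$ with*

$$\tilde x-x=G\lambda,\qquad G^{\mathrm T}(\tilde y-y)\le\|\tilde p-p\|\,\mathbf 1.$$

**Proof.** If $h$ and $\tilde h$ are the underlying profiles, then

$$\tilde x-x=\sum_{r,s}\Big(\int h_r\tilde h_s\,d\mu\Big)(a_s-a_r).$$

Consider a pair with a positive coefficient. On a set of positive measure, $r$ is cheapest at $(y,p)$ and $s$ is cheapest at $(\tilde y,\tilde p)$. Comparing each with an element of $B(\omega)$ and using (2) gives $\xi_r,\xi_s\le\delta_0$ there. Hence the pair is critical. On the same set,

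$$(a_s-a_r)^{\mathrm T}y+e_s-e_r+p_s-p_r\ \ge\ 0\ \ge\ (a_s-a_r)^{\mathrm T}\tilde y+e_s-e_r+\tilde p_s-\tilde p_r.$$

Therefore $(a_s-a_r)^{\mathrm T}(\tilde y-y)\le\|\tilde p-p\|$. By Carathéodory's theorem for cones, $\tilde x-x$ is a positive combination of linearly independent vectors among these directions. □

## 2. Sensitivity Analysis for the Aggregated Problem

### 2.1. Lipschitz Continuity

Our condition on $f$ is

$$\det(G^{\mathrm T}JG)>0\quad\text{for every critical matrix }G. \tag{A1}$$

It holds if $J$ is positive definite on the span of the critical directions. Under (A1), define

$$\kappa=\max_{G\text{ critical}}\ \max_{|b|_\infty\le1}\big|G(G^{\mathrm T}JG)^{-1}b\big|, \tag{3}$$

with $\kappa=0$ if there is no critical matrix.

The following proof adapts to nonsymmetric matrices the averaging formula for weighted least squares of Dikin (1974) and Ben-Tal and Teboulle (1990).

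**Lemma 3 (Determinant Bound).** *Assume (A1). If $G$ is critical, $\lambda>0$, $\gamma\ge0$ and $G^{\mathrm T}JG\lambda\le\gamma\mathbf 1$, then $|G\lambda|\le\kappa\gamma$.*

**Proof.** All principal minors of $M=G^{\mathrm T}JG$ are positive. Let $b$ be the positive part of $M\lambda$, so that $|b|_\infty\le\gamma$. Since $\lambda>0$, there is a diagonal matrix $D\ge0$ with $(M+D)\lambda=b$.

For each set $I$ of column indices, put $c_I=\det M_{II}\prod_{j\notin I}D_{jj}\ge0$, where the empty determinant is one. Let $\lambda^I$ equal $M_{II}^{-1}b_I$ on $I$ and zero elsewhere. Expanding the determinants in Cramer's rule in the entries of $D$ gives

$$\det(M+D)=\sum_Ic_I>0,\qquad \det(M+D)\,\lambda=\sum_Ic_I\lambda^I.$$

Thus $G\lambda$ is a convex combination of the vectors $G\lambda^I$. By (3), each of them has norm at most $\kappa\gamma$. □

Lemmas 2 and 3 give the basic estimate. Under (A1) and (2), any $x\in X(y,p)$ and $\tilde x\in X(\tilde y,\tilde p)$ satisfy

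$$|\tilde x-x|\le\kappa\Big(\|\tilde p-p\|+\alpha\big|\tilde y-y-J(\tilde x-x)\big|\Big). \tag{4}$$

**Theorem 4 (Lipschitz Continuity).** *The following are equivalent:*

(a) *Condition (A1) holds.*

(b) *There is a closed ball $U$ centered at $x^*$ such that, for $(\rho,p)$ near $(\rho^*,0)$, the set $\mathcal S(\rho,p)\cap U$ is a single point $\sigma(\rho,p)$, and $\sigma$ is Lipschitz continuous.*

*In that case, the infimum of the Lipschitz constants of $\sigma(\rho^*,\cdot)$ over neighborhoods of $p=0$ is exactly $\kappa$.*

**Proof.** Assume (a), and take $\beta>0$ with $\kappa\alpha\beta<1$. Choose $U$, a neighborhood of $\rho^*$, and a constant $L_0$ so that on these sets $\alpha|f(\rho,x)-y^*|\le\delta_0/2$ and

$$|f(\tilde\rho,\tilde x)-f(\rho,x)-J(\tilde x-x)|\le\beta|\tilde x-x|+L_0|\tilde\rho-\rho|.$$

Restrict the perturbations to $\|p\|\le\delta_0/2$. By (4), any $x\in\mathcal S(\rho,p)\cap U$ and $\tilde x\in\mathcal S(\tilde\rho,\tilde p)\cap U$ satisfy

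$$(1-\kappa\alpha\beta)\,|\tilde x-x|\le\kappa\big(\|\tilde p-p\|+\alpha L_0|\tilde\rho-\rho|\big).$$

This gives uniqueness and Lipschitz continuity. Letting $\beta\downarrow0$ bounds the modulus by $\kappa$.

For existence, let $\operatorname{pr}$ be the projection onto $U$. Kakutani's theorem gives $x\in C$ with $x\in X(f(\rho,\operatorname{pr}x),p)$. Suppose that $x\ne x^*$. Lemma 2 yields $x-x^*=G\lambda$ with

$$G^{\mathrm T}\big(f(\rho,\operatorname{pr}x)-y^*\big)\le\|p\|\mathbf 1.$$

Since $\operatorname{pr}x-x^*=G(\nu\lambda)$ for some $\nu\in(0,1]$, Lemma 3 applies to $\nu\lambda$ and gives

$$(1-\kappa\alpha\beta)\,|\operatorname{pr}x-x^*|\le\kappa\big(\|p\|+\alpha L_0|\rho-\rho^*|\big).$$

For $(\rho,p)$ near $(\rho^*,0)$, the point $\operatorname{pr}x$ is therefore interior to $U$. Hence $x=\operatorname{pr}x$, and $x$ solves (1).

Now assume (b), and let $L$ be a Lipschitz constant of $\sigma(\rho^*,\cdot)$ on $\{\|p\|\le3\delta\}$ for some $\delta>0$. We claim that

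$$G\text{ critical},\quad\lambda>0,\quad\gamma\ge0,\quad G^{\mathrm T}JG\lambda\le\gamma\mathbf 1\quad\Longrightarrow\quad|G\lambda|\le L\gamma. \tag{5}$$

Write the columns as $G_j=a_{s_j}-a_{r_j}$, with $(r_j,s_j)$ critical. For small $\tau>0$, nonatomicity provides disjoint sets

$$E_j\subseteq\{\xi_{r_j}\le\delta,\ \xi_{s_j}\le\delta\},\qquad\mu(E_j)=\tau\lambda_j.$$

Take a pure reference profile, with choices $r(\omega)$. Changing the choice to $r_j$ on each $E_j$ produces an aggregate $x$. Changing it to $s_j$ instead produces $\tilde x$. Both are within $O(\tau)$ of $x^*$, and $\tilde x-x=\tau G\lambda$. With $y=f(\rho^*,x)$ and $\tilde y=f(\rho^*,\tilde x)$, we have

$$\gamma_\tau:=\max\Big\{0,\ \max_jG_j^{\mathrm T}(\tilde y-y)\Big\}\le\tau\gamma+o(\tau).$$

Define $p$ as follows. Outside $\bigcup_jE_j$, set $p_{r(\omega)}(\omega)=-\delta$. On $E_j$, set

$$p_r=-\delta-\xi_r-a_r^{\mathrm T}(y-y^*),\qquad r\in\{r_j,s_j\}.$$

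All other entries are zero. Obtain $\tilde p$ from $p$ by lowering $p_{s_j}$ by $\gamma_\tau$ on each $E_j$. For small $\tau$ we have $\|p\|,\|\tilde p\|\le3\delta$ and $\|\tilde p-p\|\le\gamma_\tau$.

Measure costs as in the integrand of $V$. At both $(y,p)$ and $(\tilde y,\tilde p)$, the subsidized alternatives cost $-\delta+O(\tau)$, while all others cost at least $-O(\tau)$. On $E_j$, the alternatives $r_j$ and $s_j$ tie at $(y,p)$, and $s_j$ costs no more than $r_j$ at $(\tilde y,\tilde p)$. Thus $x=\sigma(\rho^*,p)$ and $\tilde x=\sigma(\rho^*,\tilde p)$ for small $\tau$. It follows that $\tau|G\lambda|\le L\gamma_\tau$, and letting $\tau\downarrow0$ proves (5).

If $\det(G^{\mathrm T}JG)\le0$ for a critical $G$, then $G^{\mathrm T}JG$ has a real eigenvalue that is at most zero. Let $\lambda$ be a corresponding eigenvector. After deleting columns and changing signs, we have $\lambda>0$ and $G^{\mathrm T}JG\lambda\le0$. By (5), $G\lambda=0$, which contradicts the independence of the columns. So (A1) holds.

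Finally, if $\kappa>0$, let $G$ and $b$ attain (3), and put $\lambda=(G^{\mathrm T}JG)^{-1}b$. The same deletions and sign changes allow us to apply (5) with $\gamma=1$. Hence $\kappa\le L$. □

### 2.2. Semiderivatives

Let the parameter now act on the private costs as well, through a mapping $\rho\mapsto p(\rho)$. We assume that, for some bounded measurable $m=(m_r)_{r\in\mathcal R}$ with $m_r(\omega)\in\Re^l$,

$$p(\cdot)\text{ is Lipschitz near }\rho^*,\quad p(\rho^*)=0,\quad\big\|p(\rho)-\big(m_r^{\mathrm T}(\rho-\rho^*)\big)_r\big\|=o(|\rho-\rho^*|). \tag{A2}$$

Under (A1) and (A2), the mapping $S(\rho)=\sigma(\rho,p(\rho))$ is Lipschitz near $\rho^*$. It is *semidifferentiable* at $\rho^*$ if

$$S(\rho)=x^*+DS(\rho^*)(\rho-\rho^*)+o(|\rho-\rho^*|)$$

for a continuous, positively homogeneous mapping $DS(\rho^*)$. For a Lipschitz mapping on $\Re^l$, this is equivalent to the existence of all one-sided directional derivatives.

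We also need to control the individuals who are nearly indifferent. Let $\mathcal M$ be a compact set containing the values of $m$. For a nonempty proper subset $B$ of $\mathcal R$, let $\Omega_B=\{\omega\mid B(\omega)=B\}$. A *test function* is a continuous function $\varphi(\zeta,m)$ on $[0,\infty]^{\mathcal R\setminus B}\times\mathcal M$ that vanishes when $\min_s\zeta_s$ exceeds some constant. The *near-tie condition* is that, for all $B$ and all test functions,

$$\lim_{\varepsilon\downarrow0}\ \frac1\varepsilon\int_{\Omega_B}\varphi\big((\xi_s/\varepsilon)_{s\notin B},\,m\big)\,d\mu\quad\text{exists and is finite.} \tag{A3}$$

It places no restriction on the mass of exact ties. We verify it for concrete populations in §4.1.

Fix a direction $\rho'$, and write $\eta_r=m_r^{\mathrm T}\rho'$ and $w_r(y,\omega)=a_r^{\mathrm T}y+\eta_r(\omega)$. Define

$$\Psi(y)=x^{*\mathrm T}y-\int\min_{r\in B(\omega)}w_r\,d\mu,\qquad\psi_\varepsilon(y)=\frac1\varepsilon\int\Big[\min_{r\in B(\omega)}w_r-\min_r\big(w_r+\xi_r/\varepsilon\big)\Big]d\mu.$$

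On $\Omega_B$, the last integrand is the value at $\zeta=\xi/\varepsilon$ of the test function

$$\max\Big\{0,\ \max_{s\notin B}\big[\min_{r\in B}w_r-w_s-\zeta_s\big]\Big\}. \tag{6}$$

It vanishes where $B(\omega)=\mathcal R$. So (A3) implies that $\psi(y)=\lim_{\varepsilon\downarrow0}\psi_\varepsilon(y)$ exists and is finite.

This convergence is locally uniform. Indeed, (A3) gives $\mu\{0<\xi_s\le c\varepsilon\text{ for some }s\}=O(\varepsilon)$ for every $c>0$. For $y$ in a bounded set, the integrand vanishes outside a set of this form, and it is $\alpha$-Lipschitz in $y$. The $\psi_\varepsilon$ are therefore equi-Lipschitz on bounded sets for small $\varepsilon$.

**Theorem 5 (Semidifferentiability).** *Assume (A1)–(A3). Then $S$ is semidifferentiable at $\rho^*$, and $DS(\rho^*)(\rho')$ is found in two steps.*

(a) *The linear assignment problem*

$$\text{minimize }\int\sum_rh_r\eta_r\,d\mu\quad\text{over the reference profiles }h \tag{7}$$

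*has a solution $\bar h$. The set*

$$Y=\Big\{y\ \Big|\ \text{for a.e. }\omega,\ \bar h(\omega)\text{ is supported on }\operatorname*{arg\,min}_{r\in B(\omega)}w_r(y,\omega)\Big\}$$

*is a nonempty polyhedron that does not depend on the choice of $\bar h$, and $\psi$ is convex on $Y$.*

(b) *The vector $x'=DS(\rho^*)(\rho')$ is the unique solution of*

$$y=\nabla_\rho f(\rho^*,x^*)\rho'+Jx'\in Y,\qquad\psi(z)-\psi(y)+x'^{\mathrm T}(z-y)\ge0\quad\text{for all }z\in Y. \tag{8}$$

**Proof.** Put $q=\nabla_\rho f(\rho^*,x^*)\rho'$. We have

$$\varepsilon^{-1}\Psi(y)+\psi_\varepsilon(y)=\varepsilon^{-1}\Big[x^{*\mathrm T}y-\int\min_r(w_r+\xi_r/\varepsilon)\,d\mu\Big].$$

This function is convex, and Lemma 1 shows that

$$-x'\in\partial(\varepsilon^{-1}\Psi+\psi_\varepsilon)(y)\iff x^*+\varepsilon x'\in X(y^*+\varepsilon y,\varepsilon\eta). \tag{9}$$

Define

$$x'_\varepsilon=\frac{\sigma(\rho^*+\varepsilon\rho',\varepsilon\eta)-x^*}{\varepsilon},\qquad y_\varepsilon=\frac{f(\rho^*+\varepsilon\rho',x^*+\varepsilon x'_\varepsilon)-y^*}{\varepsilon}.$$

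By Theorem 4 and (A2), $x'_\varepsilon$ is bounded and differs by $o(1)$ from the difference quotient of $S$. Moreover, $y_\varepsilon=q+Jx'_\varepsilon+o(1)$. By (9), for all $z$,

$$\varepsilon^{-1}\big[\Psi(z)-\Psi(y_\varepsilon)\big]+\psi_\varepsilon(z)-\psi_\varepsilon(y_\varepsilon)+x_\varepsilon'^{\mathrm T}(z-y_\varepsilon)\ge0. \tag{10}$$

Let $(x',y)$ be a cluster point of $(x'_\varepsilon,y_\varepsilon)$. Multiplying (10) by $\varepsilon$ and passing to the limit shows that $y$ minimizes $\Psi$. If $z$ also minimizes $\Psi$, the first term in (10) is nonpositive and can be discarded. Thus $(x',y)$ satisfies (8) with $\arg\min\Psi$ in place of $Y$.

We next identify this set. For every reference profile $h$ and every $z$,

$$\Psi(z)+\int\sum_rh_r\eta_r\,d\mu=\int\Big[\sum_rh_rw_r(z,\omega)-\min_{r\in B(\omega)}w_r(z,\omega)\Big]d\mu\ge0. \tag{11}$$

Since $0\in\partial\Psi(y)$, Lemma 1, applied with $B(\omega)$ in place of $R(\omega)$, gives a reference profile that attains equality at $z=y$. Hence (7) has a solution, with optimal value $-\min\Psi$. For any solution $\bar h$, equality holds in (11) precisely when $z$ minimizes $\Psi$. This proves that $Y=\arg\min\Psi$.

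The set $Y$ is described by the finitely many inequalities

$$(a_r-a_s)^{\mathrm T}z\le\operatorname{ess\,inf}\big\{\eta_s(\omega)-\eta_r(\omega)\ \big|\ \bar h_r(\omega)>0,\ s\in B(\omega)\big\},$$

where the infimum over a null set is $+\infty$. As $\Psi$ is constant on $Y$, each $\psi_\varepsilon$ is convex there, and so is $\psi$. This proves (a), and shows that (8) has a solution.

It remains to prove uniqueness and convergence, and $J$ need not be monotone. Let $\Phi$ equal $\psi$ on $Y$ and $+\infty$ elsewhere, and let

$$\Phi_\varepsilon=\varepsilon^{-1}(\Psi-\min\Psi)+\psi_\varepsilon.$$

If $z_\varepsilon\to z$, then $\liminf\Phi_\varepsilon(z_\varepsilon)\ge\Phi(z)$, and constant sequences attain this bound. Hence $\Phi_\varepsilon$ epi-converges to $\Phi$. By Attouch's theorem, epi-convergence of proper, lower semicontinuous convex functions to such a function implies graphical convergence of their subdifferentials (Rockafellar and Wets 1998, Theorem 12.35).

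Let $(\hat x',\hat y)$ be any solution of (8), so that $-\hat x'\in\partial\Phi(\hat y)$. Along any sequence $\varepsilon\downarrow0$, there are then $(\hat x'_\varepsilon,\hat y_\varepsilon)\to(\hat x',\hat y)$ with $-\hat x'_\varepsilon\in\partial\Phi_\varepsilon(\hat y_\varepsilon)$. By (9), estimate (4) applies to $x^*+\varepsilon\hat x'_\varepsilon$ and $x^*+\varepsilon x'_\varepsilon$, with the same perturbation $\varepsilon\eta$ for both. Dividing by $\varepsilon$ gives

$$|\hat x'_\varepsilon-x'_\varepsilon|\le\kappa\alpha\,\big|(\hat y_\varepsilon-J\hat x'_\varepsilon)-(y_\varepsilon-Jx'_\varepsilon)\big|\longrightarrow\kappa\alpha|q-q|=0.$$

Thus $x'_\varepsilon\to\hat x'$. So (8) has only one solution, and it is the directional derivative of $S$. □

## 3. Traffic Equilibrium with Heterogeneous Travellers

Consider a network with link flows $v$, link travel times $t(\rho,v)$, and finitely many routes for each origin–destination (OD) pair. With fixed demand, take $x=v$ and $f=t$. Let $a_r$ be the link incidence vector of route $r$, and let $R(\omega)$ be the routes open to traveller $\omega$. Then (1) is Wardrop's condition with private route costs.

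With elastic demand $d$ and inverse demand function $g^{-1}$, take

$$x=(v,d),\qquad f(\rho,x)=\big(t(\rho,v),-g^{-1}(\rho,d)\big).$$

Append to $a_r$ the unit vector of the OD pair of $r$, and add a no-trip alternative with zero load. Give each OD pair $i$ a mass $\bar d_i>d_i^*$ of potential travellers. Then $C$ is the set of feasible pairs $(v,d)$ with $d\le\bar d$, and this bound is inactive near $x^*$. For $e=p=0$, we obtain the model of Patriksson and Rockafellar (2003) near $x^*$.

Two kinds of private cost are common. In the *bicriteria* model, route $r$ carries a continuously differentiable toll $c_r(\rho)$, and a traveller has a reciprocal value of time $\theta$. Here $e_r=\theta c_r(\rho^*)$ and $p_r(\rho)=\theta[c_r(\rho)-c_r(\rho^*)]$. If $\theta$ is bounded, then (A2) holds with $m_r=\theta\nabla c_r(\rho^*)$. In *random utility* models, $e_r$ is a perception error.

We call the population *structured* if it is a finite union of groups of the following form. Within a group, $R(\omega)$ is constant, and the data depend on a type $\theta(\omega)\in\Re^k$. Each $e_r$ is affine in $\theta$, and $m$ is bounded and continuous in $\theta$. The distribution of $\theta$ is of one of three kinds.

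**(G0)** It is a point mass, so the group is homogeneous.

**(G1)** It is a finite measure $\pi$ on $\Re$ such that $\pi((\bar\theta,\bar\theta+u])/u$ and $\pi([\bar\theta-u,\bar\theta))/u$ have finite limits as $u\downarrow0$ at each *breakpoint* $\bar\theta$. The breakpoints are the finitely many kinks of $\theta\mapsto\min_{r\in R(\omega)}[a_r^{\mathrm T}y^*+e_r(\theta)]$.

**(G2)** It has a density $\pi$ on a $k$-dimensional polyhedron $\Theta$, where $\pi$ is continuous on $\Theta$ and $\pi(\theta)=O((1+|\theta|)^{-k})$.

Kind (G1) allows atoms anywhere, including at breakpoints, and it allows gaps and singular parts. Kind (G2) includes logit and probit models. A singular probit covariance is covered by writing the errors as linear functions of a standard normal vector.

## 4. Sensitivity Analysis of Traffic Equilibria

### 4.1. The Marginal Travellers

In a group of kind (G2), let $\Theta_B$ be the closure of the set of types whose cheapest alternatives form the set $B$. The $k$-dimensional sets $\Theta_B$ are called *cells*. They are polyhedra, and their interiors cover $\Theta$ up to a null set. On a cell, the finite slacks are affine functions of $\theta$. For a facet $F$ of $\Theta_B$, let $B_F\supseteq B$ be the set of alternatives that are cheapest throughout $F$.

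In a group of kind (G1), the cells are the intervals into which the breakpoints divide $\Re$, and the facets are their endpoints. There $\pi(\theta)$ denotes the one-sided limit in (G1), taken from inside the cell.

**Theorem 6 (Near Ties).** *Every structured population satisfies (A3), and*

$$\psi(y)=\sum_{\Theta_B}\ \sum_{F}\ \int_F\pi(\theta)\int_0^\infty\Big[\min_{r\in B}w_r(y,\theta)-\min_{s\in B_F}\big(w_s(y,\theta)+u|\nabla\xi_s|\big)\Big]\,du\,d_F\theta. \tag{12}$$

*The sums run over the cells of all groups of kinds (G1) and (G2), and over the facets of each cell. Gradients are taken within the cell, and $d_F\theta$ is surface measure, or counting measure if $k=1$.*

**Proof.** Fix a test function $\varphi$. A single type has fixed slacks, so it contributes nothing to (A3) for small $\varepsilon$. This disposes of (G0), and of atoms at breakpoints.

On a cell $\Theta_B$, each finite slack $\xi_s$ with $s\notin B$ is affine, nonnegative and not identically zero. It is therefore either a positive constant, or it has a nonzero gradient and satisfies

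$$\xi_s(\theta)\ge|\nabla\xi_s|\operatorname{dist}(\theta,\partial\Theta_B).$$

So there is $u_0$ such that, for small $\varepsilon$, the integrand in (A3) vanishes at distances greater than $u_0\varepsilon$ from the boundary.

Consider (G2), and assign each point of the cell to its nearest facet $F$. Up to a null set, the points assigned to $F$ are

$$\theta+\varepsilon un_F,\qquad\theta\in F,\quad0<\varepsilon u<l_F(\theta),$$

where $n_F$ is the inward unit normal and $l_F>0$ on the relative interior of $F$. The volume element is $\varepsilon\,du\,d_F\theta$.

For $\theta$ in the relative interior of $F$, the quotient $\xi_s(\theta+\varepsilon un_F)/\varepsilon$ equals $u|\nabla\xi_s|$ if $s\in B_F$, and tends to $\infty$ otherwise. Call the limit vector $\zeta^F(u)$. For $u\le u_0$, the integrand is dominated by a multiple of $(1+|\theta|)^{-k}$, which is integrable over $F$. Hence the contribution of $F$ converges to

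$$\int_F\pi(\theta)\int_0^\infty\varphi\big(\zeta^F(u),m(\theta)\big)\,du\,d_F\theta. \tag{13}$$

For (G1), substitute $\theta=\bar\theta\pm\varepsilon u$ next to a breakpoint. The rescaled measures on $(0,u_0]$, divided by $\varepsilon$, have distribution functions converging to $u\mapsto\pi(\bar\theta)u$. The integrands converge uniformly on $[0,u_0]$. So (13) is again the limit.

This proves (A3). Taking $\varphi$ to be (6) gives (12). □

For scalar types, (12) is a finite sum of piecewise quadratic functions of $y$.

### 4.2. Sensitivity Analysis

**Theorem 7 (Sensitivity Analysis of Heterogeneous Traffic Equilibria).** *Let $x^*$ be an equilibrium at $\rho^*$ of the fixed or elastic demand model of §3, with $f$ continuously differentiable.*

(a) *For any population, the equilibrium near $x^*$ is a single-valued Lipschitz function of $(\rho,p)$ near $(\rho^*,0)$ if and only if (A1) holds. Its Lipschitz modulus in $p$ is then $\kappa$. If, moreover, $f(\rho,\cdot)$ is monotone on $C$, this local solution is the only equilibrium at $(\rho,p)$.*

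(b) *If (A1) and (A2) hold and the population is structured, then $S$ is Lipschitz near $\rho^*$ and semidifferentiable at $\rho^*$. Its semiderivative is given by (7), (8) and (12).*

(c) *Under the hypotheses of (b), suppose that all groups are of kind (G0) or (G2), and that:*

1. *some reference profile has $h_r(\omega)>0$ for all $r\in B(\omega)$ and almost all $\omega$ (strict complementarity);*
2. *$m_r(\omega)=m_s(\omega)$ for all $r,s\in B(\omega)$ and almost all $\omega$;*
3. *each facet $F$ of each cell $\Theta_B$ either has $B_F=B$, or is also a facet of a second cell $\Theta_{B'}$ of the same group with $B_F=B\cup B'$.*

*Then $S$ is differentiable at $\rho^*$.*

**Proof.** The first two claims in (a) are Theorem 4. For the third, Lemma 1 and conjugacy turn (1) into $-f(\rho,x)\in\partial W(x)$, where $W(x)=(-V)^*(-x)$ is a closed convex function with domain in $C$. If $f(\rho,\cdot)$ is monotone on $C$, Minty's lemma identifies the solutions with the points $x\in\operatorname{dom}W$ such that

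$$f(\rho,z)^{\mathrm T}(z-x)+W(z)-W(x)\ge0\quad\text{for all }z\in\operatorname{dom}W.$$

They form a convex set, and a convex set with an isolated point is a singleton.

Part (b) follows from Theorems 5 and 6.

For (c), condition 2 makes the objective in (7) constant. We may therefore take $\bar h$ to be the profile in condition 1. This gives

$$Y=\big\{y\ \big|\ (a_r-a_s)^{\mathrm T}y=0\text{ whenever }\mu\{\omega\mid r,s\in B(\omega)\}>0\big\},$$

a subspace independent of $\rho'$.

Facets with $B_F=B$ contribute nothing to (12). Let $F$ be shared by $\Theta_B$ and $\Theta_{B'}$ as in condition 3, and pick $r\in B$ and $s\in B'$. Take $y\in Y$ and $\theta\in F$ with $\pi(\theta)>0$. By condition 2 and continuity, the values $w_j(y,\theta)$ agree for all $j\in B$, and likewise for all $j\in B'$.

With $c=|\nabla(e_r-e_s)|>0$, the inner integrals in (12) from the two sides of $F$ are $(w_r-w_s)_+^2/(2c)$ and $(w_s-w_r)_+^2/(2c)$. Their sum is $(w_r-w_s)^2/(2c)$. Hence $\psi$ agrees on $Y$ with a positive semidefinite quadratic form $Q(y,\rho')$, and (8) becomes

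$$y=\nabla_\rho f(\rho^*,x^*)\rho'+Jx'\in Y,\qquad x'+\nabla_yQ(y,\rho')\in Y^\perp.$$

These conditions are linear in $(\rho',x')$, so $DS(\rho^*)$ is linear. □

**Corollary 8 (Homogeneous Travellers).** *Let $e=0$ and $p(\cdot)=0$, and let $K=T_C(x^*)\cap(y^*)^\perp$, where $T_C$ denotes the tangent cone. If $J$ is positive definite on $K-K$, then (A1) holds. Under (A1), $DS(\rho^*)(\rho')$ is the unique solution of*

$$-\big(\nabla_\rho f(\rho^*,x^*)\rho'+Jx'\big)\in N_K(x').$$

*It is piecewise linear in $\rho'$, and it is linear under strict complementarity.*

**Proof.** All groups are of kind (G0), so $\psi=0$. The face $C^*=X(y^*,0)$ of $C$ is a weighted sum of the convex hulls of the cheapest loads of the groups, and $K=T_{C^*}(x^*)$. Hence $K-K$ is the span of the critical directions, which gives the first claim.

Next, $\Psi(y)=x^{*\mathrm T}y-\min_{x\in C^*}x^{\mathrm T}y$, so $Y=\{y\mid y^{\mathrm T}z\ge0\text{ for all }z\in K\}$. Then (8) says that $x'\in K$, $y\in Y$ and $x'^{\mathrm T}y=0$, that is, $-y\in N_K(x')$. The graph of the solution mapping is a finite union of polyhedral cones, so the mapping is piecewise linear. The last claim is Theorem 7(c). □

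Together with the convexity argument in Theorem 7(a), this recovers Theorem 8 of Patriksson and Rockafellar (2003). Condition (A1) is strictly weaker than their positive definiteness. For example, let each of two classes be indifferent between its own link and not travelling, and let $J=\begin{pmatrix}1&0\\3&1\end{pmatrix}$. All determinants in (A1) equal one, but $J$ is not positive semidefinite.

We now compare with other work. Qiu and Magnanti (1989), Patriksson (2004), Josefsson and Patriksson (2007), Lu (2008), and Cominetti et al. (2023) treat finitely many commodities. For such a population, perturbed only through $f$, the sharp conditions for Lipschitz stability are those of Robinson (1992) and Dontchev and Rockafellar (1996). They can hold when (A1) fails. Theorem 4 shows that stability is then lost once members of a class may receive slightly different costs. Principal minor conditions have a long history in uniqueness theory (Gale and Nikaidô 1965), and Parise and Ozdaglar (2019) use them for network games.

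The closest work on a continuum is Leurent (1998), who applies the method of Tobin and Friesz (1988) to compute derivatives in the bicriteria model with a continuously distributed value of time. Clark and Watling (2002) compute derivatives for the probit model. Theorem 7(b) also covers atoms, gaps and ties among routes, where an ordinary derivative may not exist.

Marcotte and Zhu (1997) formulate equilibria with infinitely many classes. Aguirre et al. (2026) give a convex formulation and an algorithm for arbitrary bounded distributions in the bicriteria model. Jacquot and Wan (2019) bound the error of finite-type approximations of strongly monotone aggregative games. In the bicriteria model under (A1), Theorem 4 shows that rounding a bounded $\theta$ to $N$ equally spaced values moves the local equilibrium by $O(1/N)$, whatever the distribution. We know of no earlier result giving the modulus (3), or semiderivatives for populations of this generality.

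Two features of our formulas have precedents. The use of a linear problem to select the data of a second-order problem parallels the choice of multipliers in Shapiro (1988) and Ralph and Dempe (1995). Facet integrals like those in the proof of Theorem 7(c) appear as Hessians in semi-discrete optimal transport (Kitagawa et al. 2019).

### 4.3. An Illustrative Example

A unit demand uses two parallel links, with $t_1=v_1+\tfrac12$ and $t_2=v_2$. There are two vehicle classes of mass $\tfrac12$, and in each of them $\theta$ is uniform on $[0,1]$. A traveller of class $i$ incurs the private cost $\theta\rho_i$ on link 1. Since $J=I$, condition (A1) holds.

*Introducing a toll.* At $\rho^*=0$ we have $v^*=(\tfrac14,\tfrac34)$. Everyone is indifferent, so $\psi=0$ and strict complementarity holds. For $\rho'>0$, problem (7) sends to link 1 the quarter of the population with the smallest values of $\theta\rho_i'$. Therefore

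$$Y=\{y\mid y_2-y_1=H(\rho')/4\},\qquad H(\rho')=\frac{2\rho_1'\rho_2'}{\rho_1'+\rho_2'}.$$

By (8), $y=x'=(v_1',-v_1')$, so

$$v_1'=-H(\rho')/8.$$

This agrees with the exact solution $v_1=1/(4+2H(\rho))$ for $\rho>0$. The semiderivative is a multiple of a harmonic mean, so it is not piecewise linear.

The direction $(1,1)$ gives $v_1'=-\tfrac18$. In the direction $(-1,-1)$, problem (7) selects the types $\theta\ge\tfrac34$, and $v_1'=\tfrac38$. Strict complementarity alone thus no longer implies differentiability. Also, unlike in the homogeneous model, an arbitrary disaggregated equilibrium cannot be used to describe $Y$. The profile must solve (7).

*Changing a toll.* Let both classes pay the same toll $\rho$, and take $\rho^*=2$. Then $v_1^*=\tfrac18$, the breakpoint is $\tfrac18$, and $Y=\Re^2$. Formula (12) gives

$$\psi(y)=\tfrac14\big(y_1-y_2+\rho'/8\big)^2,$$

and (8) gives $v_1'=-\rho'/32$.

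Now round $\theta$ to $N$ equally spaced values. On each linear piece of the resulting solution, either $v_1$ is constant, or a class $\theta_j$ is indifferent and $2v_1-\tfrac12+\theta_j\rho=0$. The one-sided slopes at $\rho^*$ are therefore $0$ or $-\theta_j/2$, with $\theta_j\to\tfrac18$. As $N\to\infty$, they can accumulate only at $0$ and $-\tfrac1{16}$, never at the true slope $-\tfrac1{32}$.

*Condition (A3) cannot be dropped.* Keep the common toll. Give $\theta$ a distribution function $\Pi$ on $[0,1]$ whose density lies between two positive constants, but which has no right derivative at some $\bar\theta>0$ with $\Pi(\bar\theta)<\tfrac14$. The threshold type $\theta$, the toll and the flow are related by

$$\rho=\frac{\tfrac12-2\Pi(\theta)}{\theta},\qquad v_1=\Pi(\theta)=\tfrac14-\tfrac12\rho\theta.$$

Near $\bar\theta$, the mapping $\theta\mapsto\rho$ is decreasing and bi-Lipschitz. If $v_1$ had a left derivative at $\rho(\bar\theta)$, then so would $\theta(\rho)$, and that derivative would be nonzero. Then $\rho(\theta)$, and hence $\Pi$, would have a right derivative at $\bar\theta$, a contradiction. So $S$ is Lipschitz but not directionally differentiable.

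*The boundedness in (A2) cannot be dropped.* Let $t_1=v_1+1$, and let $\theta$ be exponential with mean one. At $\rho^*=0$ we have $v_1^*=0$. For a common toll $\rho<0$, the equilibrium satisfies $v_1=\exp(-2v_1/|\rho|)$. Hence $v_1/|\rho|=\tfrac12\log(1/v_1)\to\infty$ as $\rho\uparrow0$, and Lipschitz continuity fails.

## 5. Final Remarks

Theorem 7 supplies directional derivatives for toll design with distributed values of time, including at zero tolls, where ties among routes are the rule.

The analysis has limits. Private costs are additive and independent of the flows. The population masses are fixed, so demand is perturbed only through $g^{-1}$ or through private costs. Condition (A1) fails if a nonzero critical direction involves only resources whose cost derivatives vanish, although Lipschitz continuity may then survive for special perturbations. Finally, (A3) is sufficient and cannot be omitted, but we do not claim that it is necessary in each instance.
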